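# A Tracy–Widom Law for the Regularized Largest Canonical Correlation under Heteroscedasticity and Dependent Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the null distribution of the largest ridge-regularized canonical correlation between two samples $X$ and $Y$, when the dimension of $X$ is proportional to the sample size. Given $Y$, the observations of $X$ are independent with a common mean. Each may have its own well-conditioned covariance matrix and dependent coordinates, provided that its quadratic forms concentrate. The sample $Y$ enters through a smoothing matrix, such as a principal component projection, that is not close to diagonal. Under an edge regularity condition, the limit is Tracy–Widom. When the mean is known, random sign changes calibrate the test consistently, without symmetry and without covariance estimation. For the unregularized statistic with a projection and small variations in scale, we identify the sharp thresholds at which the classical critical value and the Tracy–Widom shape fail.

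**Keywords:** canonical correlation analysis, heteroscedasticity, random matrix theory, Tracy–Widom law, ridge regularization.

## 1. Introduction

When two groups of variables are recorded on the same units, the largest sample canonical correlation is the standard tool for detecting a concentrated linear link between them. In high dimensions it is compared with Tracy–Widom quantiles. The theory behind this comparison treats one of the vectors as a fixed linear transform of independent coordinates. Asset returns with changing volatility, samples pooled from several populations, and nonlinear features all fall outside that model. Since the statistic fluctuates on the scale $n^{-2/3}$, even slight departures may matter.

Let $(X_i,Y_i)$, $i\le n$, be the observations, with $X_i\in\mathbb R^p$. Our null hypothesis is that, given all the $Y_i$, the $X_i$ are independent with a common mean $\mu$. This includes independence of $X$ and $Y$ under i.i.d. sampling. It also allows the conditional covariance $\Sigma_i$ of $X_i$ to depend on $i$ and on $Y$. Put
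$$x_i=n^{-1/2}(X_i-\mu),\qquad \mathbf X=[x_1,\dots,x_n],\qquad P=I_n-n^{-1}11^T .$$
Let $A$ be a symmetric matrix computed from the $Y_i$, with $0\preceq A\preceq P$. For bounded $\lambda\ge0$, we study
$$\hat\rho=\ell_{\max}\big(\mathbf XA\mathbf X^T(\mathbf XP\mathbf X^T+\lambda I_p)^{-1}\big),\tag{1.1}$$
which does not depend on $\mu$.

If $A$ projects onto the centered row space of $Y$ and $\lambda=0$, this is Roy's largest root. If $A$ projects onto the first $k$ sample principal components of $Y$, the statistic of Li (2026) with ridge parameter $n\lambda/(n-1-k)$ equals $\frac{n-1-k}{k}\,\hat\rho/(1-\hat\rho)$. Ridge and kernel smoothers of $Y$ are other possible choices.

Section 2 discusses earlier work. Section 3 states the limit theorems, Section 4 examines the size of the classical test, and Section 5 gives a calibration procedure. Section 6 lists the limitations. All proofs are in the Appendix.

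## 2. Literature Review and Our Contribution

Johnstone (2008) obtained the Tracy–Widom limit of Roy's root for Gaussian data. Han, Pan and Yang (2018) treated independent non-Gaussian coordinates. Li (2025, 2026) added ridge regularization and principal component reduction, with almost no assumptions on $Y$. Related limits for matrices $\mathbf XB\mathbf X^T$ are due to Yang (2019) and Fan and Johnstone (2022). These results use independent coordinates and a common covariance matrix.

A second line of work concerns the sample covariance matrix, where $B=I$, and replaces independence of coordinates by concentration of quadratic forms. Fan, Ma, Paquette and Wang (2026) proved local laws under this assumption, and Chen and Lyu (2026) proved the Tracy–Widom limit. The preprint arXiv:2612.24223 allows larger fluctuations of the norms. It finds a random edge and critical exponents $1/3$ and $1/6$, which have counterparts in our Section 4.

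We make three contributions.

First, we prove edge universality for $\mathbf XB\mathbf X^T-\Omega$ at a regular edge. The matrix $B$ may be indefinite but must have off-diagonal mass. The columns may have dependent coordinates and unrelated, well-conditioned covariances. To our knowledge this is new even for Gaussian columns.

Second, for small variations in scale and $\lambda=0$, we show that the classical test is governed by the product of two dispersions: that of the scales of $X$ and that of the leverages of $Y$.

Third, for a known mean, we show that the sign-change form of the wild bootstrap (Wu, 1986) is consistent on the Tracy–Widom scale.

The proof follows the three-step strategy of random matrix theory. Its local law is a discrete version of the characteristic flow (von Soosten and Warzel, 2019; Adhikari and Huang, 2020), whose use under quadratic-form concentration was suggested by Fan et al. (2026). It uses a Green function comparison (Erdős, Yau and Yin, 2012) and the theorem of Landon and Yau (2017), as Ji and Park (2021) do for free sums. Two devices are particular to our argument. We decouple about $n^{2/3}$ columns from the others and replace the lost interaction by Gaussian noise, so that fourth cumulants cancel. We also deduce the required eigenvector estimates from upper bounds on the largest eigenvalue of perturbed models.

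## 3. Asymptotic Theory Under the Null Hypothesis

*Notation.* We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms. A vector indexed by observations also denotes the corresponding diagonal matrix. All statements are conditional on $Y$, and $c_0>0$ is fixed.

**C1** (*H-D regime*). $c_0\le p/n\le c_0^{-1}$. The $X_i$ are independent with mean $\mu$, and $c_0I\preceq\Sigma_i\preceq c_0^{-1}I$.

**C2** (*Concentration*). For all $r\ge1$, $\varepsilon>0$, $i\le n$ and deterministic $M$,
$$\big\|(X_i-\mu)^TM(X_i-\mu)-\operatorname{tr}\Sigma_iM\big\|_{L^r}\le C_{r,\varepsilon}\,n^\varepsilon\|M\|_F .$$

**C3** (*Non-diagonal smoother*). $\sum_{i\ne j}A_{ij}^2\ge c_0n$.

**C4** (*Edge regularity*). For some $\Theta_1\in(0,1)$, the pair $(B,\Omega)=(A-\Theta_1P,\ \Theta_1\lambda I)$ has a regular edge at $0$ in the sense of Definition 3.1.

Condition C2 covers bounded linear transforms of independent coordinates with bounded moments. It also covers log-concave laws; see Fan et al. (2026). For a projection with leverages $h_i=A_{ii}$, Condition C3 reads $\sum_ih_i(1-h_i)\ge c_0n$. Neither equal leverages nor small entries are required.

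### 3.1. Preliminaries on random matrix theory

Let $B$ and $\Omega$ be real symmetric matrices of orders $n$ and $p$ with bounded norms. For $a\in\mathbb C^n$ and $z\in\mathbb C$, put
$$T=B(I-aB)^{-1},\qquad t_i=T_{ii},\qquad G=\Big(z+\Omega-n^{-1}\sum_it_i\Sigma_i\Big)^{-1}.$$
The self-consistent equations of $H=\mathbf XB\mathbf X^T-\Omega$ are
$$a_i=n^{-1}\operatorname{tr}\Sigma_iG,\qquad i=1,\dots,n.\tag{3.1}$$

**Definition 3.1.** The pair $(B,\Omega)$ has a *regular edge* at $E\in\mathbb R$ if (3.1) has a real solution at $z=E$ with the following properties.

- **(R1)** $c_0I\preceq G\preceq c_0^{-1}I$ and $a^{-1}-B\succeq c_0I$.
- **(R2)** There is a vector $\alpha$ with positive entries such that $\alpha_i=n^{-1}\operatorname{tr}\Sigma_iGWG$, where $\tau_l=\sum_mT_{lm}^2\alpha_m$ and $W=n^{-1}\sum_l\tau_l\Sigma_l$.

Property (R2) says that the linearization of (3.1) has Perron root one. Property (R1) is the analogue of the usual condition excluding outliers. We normalize $n^{-1}\operatorname{tr}GWG=1$ and set
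$$\chi=n^{-1}\operatorname{tr}(GW)^3+n^{-1}\operatorname{tr}(T\alpha)^3 .$$
Lemma A.1 shows that $\chi\asymp1$ automatically.

**Theorem 3.2.** *Assume C1 and C2. Suppose that $(B,\Omega)$ has a regular edge at $E$ and that $\sum_{i\neq j}B_{ij}^2\ge c_0n$. Then*
$$n^{2/3}\chi^{-1/3}\big(\ell_{\max}(\mathbf XB\mathbf X^T-\Omega)-E\big)\xrightarrow{D}\mathbb{TW}_1 .$$

### 3.2. Asymptotic distribution of the regularized largest root

**Theorem 3.3.** *Assume C1–C4. With the quantities of the solution in C4, let*
$$\psi=\lambda+n^{-1}\operatorname{tr}\big[\alpha(I+Ta)P(I+aT)\big],\qquad\Theta_2=\chi^{1/3}/\psi .$$
*Then $\Theta_2\asymp1$ and $n^{2/3}(\hat\rho-\Theta_1)/\Theta_2\xrightarrow{D}\mathbb{TW}_1$.*

**Remark 3.1.** Let $\Sigma_i=I$, let $A$ be a projection of rank $k$ with $c_0\le k/n\le1-c_0$, and let $\lambda\ge c_0$. The edge for $(A-\rho P,\rho\lambda I)$ is the minimum of $p/(na)+n^{-1}\operatorname{tr}T-\rho\lambda$ over scalars $0<a<1/(1-\rho)$. It is positive for small $\rho$ and negative for $\rho$ near one. Hence C4 holds at every aspect ratio. By Lemma A.1 it persists whenever $\max_i\|\Sigma_i-I\|$ is below a fixed constant. Theorem 3.3 itself does not require the heteroscedasticity to be small.

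## 4. Size of the Classical Test

Let $\lambda=0$, and let $A$ be a projection of rank $k\ge c_0n$, with $p+k\le(1-c_0)n$. Suppose that
$$\Sigma_i=(1+\delta_i)\Sigma,\qquad\sum_i\delta_i=0,\qquad s_\delta^2=n^{-1}\sum_i\delta_i^2\to0,\qquad\max_i|\delta_i|\le s_\delta/c_0 .$$
Write $s_h^2=n^{-1}\sum_i(h_i-k/n)^2$. The classical test uses the normalization for $\delta=0$. Its center is
$$\rho_0=\Big(\sqrt{\gamma_1(1-\gamma_2)}+\sqrt{\gamma_2(1-\gamma_1)}\Big)^2,\qquad\gamma_1=\frac p{n-1},\quad\gamma_2=\frac k{n-1},$$
and we denote its scale by $\Theta_2^0$.

**Theorem 4.1.** *In this setting assume C1–C3. Then C4 holds and $\Theta_2/\Theta_2^0\to1$. There are positive numbers $c_1,c_2\asymp1$, given in (A.16), with the following properties.*

*(i) $\Theta_1=\rho_0+c_1n^{-1}\sum_i\delta_ih_i+O(s_\delta^2)$.*

*(ii) Suppose that the $\delta_i$ are assigned to the observations by a uniform permutation independent of $Y$, and that C1–C2 hold given the assignment. Then*
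$$\hat\rho=\bar\rho+n^{-2/3}\Theta_2^0\,\xi_n+c_1n^{-1/2}s_\delta s_h\,\zeta_n+O_P(n^{-1/2}s_\delta^2),$$
*where $\bar\rho=\rho_0+c_2s_\delta^2s_h^2+O(s_\delta^3+n^{-1})$ is deterministic, $\xi_n\xrightarrow{D}\mathbb{TW}_1$, and $\zeta_n=O_P(1)$. If $s_\delta>0$ and $ns_h^2\to\infty$, then $\zeta_n$ is asymptotically standard normal and independent of $\xi_n$.*

Part (ii) gives two thresholds.

- If $s_\delta=o(n^{-2/9})$, the classical test has the correct asymptotic size exactly when $s_\delta s_h=o(n^{-1/3})$. Its size tends to one when $n^{1/3}s_\delta s_h\to\infty$.
- If $s_\delta=o(n^{-1/12})$, the recentered root is asymptotically Tracy–Widom when $n^{1/6}s_\delta s_h\to0$, and normal when this quantity diverges. A finite positive limit gives a convolution of the two laws.

## 5. Practical Guidance

The normalization depends on $n$ covariance matrices, each seen through a single observation. The next result avoids estimating them. Suppose that $\mu$ is known and has been subtracted. For $j=1,\dots,M$, let $\hat\rho^{(j)}$ be (1.1) computed from $(e_i^{(j)}X_i)_{i\le n}$, where the $e_i^{(j)}$ are independent uniform signs. Put $\hat\rho^{(0)}=\hat\rho$.

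**Theorem 5.1.** *Assume C1–C4 and $\mu=0$, and fix $M$. The variables $n^{2/3}(\hat\rho^{(j)}-\Theta_1)/\Theta_2$, $0\le j\le M$, converge jointly to independent $\mathbb{TW}_1$ variables.*

Rejecting when $\hat\rho$ is among the $r$ largest of these values therefore has asymptotic size $r/(M+1)$. The laws of the $X_i$ need not be symmetric.

## 6. Discussion

Under C1–C4, heteroscedasticity and dependence between coordinates leave the conditional Tracy–Widom law intact, and only the $\Sigma_i$ affect its normalization. Several restrictions remain. Condition C4 is an assumption, verified here only in Remark 3.1 and Theorem 4.1. Nearly diagonal $B$ is excluded, so Theorem 3.2 complements the results for sample covariance matrices and does not contain them. Theorem 5.1 needs a known mean. We have not studied power or finite-sample accuracy.

## Appendix A. Technical Proof

### A.1. Basic definitions

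An event holds *with high probability* (w.h.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $|\xi|\le n^\varepsilon\zeta$ w.h.p. for every $\varepsilon>0$. By C2, for $M$ and $w$ independent of $x_i$,
$$x_i^TMx_i-n^{-1}\operatorname{tr}\Sigma_iM\prec n^{-1}\|M\|_F,\qquad x_i^Tw\prec n^{-1/2}\|w\|.\tag{A.1}$$

We use Freedman's inequality in its matrix form (Tropp, 2011). A martingale of polynomial dimensions, with increments of norm at most $b$ and predictable row and column variations of norm at most $\sigma^2$, is $O_\prec(b+\sigma)$. Martingales are stopped when a bootstrap bound fails, and are truncated on the exceptional events of (A.1). By C2, truncation changes the polynomial expectations below by $O(n^{-D})$.

Sections A.2–A.6 prove Theorem 3.2.

### A.2. Step 1: Properties of the self-consistent equations

Stars denote values at the edge. Put $\Sigma_0=I$, $a_0=n^{-1}\operatorname{tr}G$, $\alpha_0=1$ and $\langle\tau,w\rangle=n^{-1}\sum_{i\ge1}\tau_iw_i$. Definition 3.1 gives $a_i^*\asymp\alpha_i\asymp1$, $\tau_l\lesssim1$, $\langle\tau,1\rangle\asymp1$ and
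$$T+a^{-1}=a^{-1}(a^{-1}-B)^{-1}a^{-1}\asymp I.\tag{A.2}$$
The map $\mathfrak F_i(a,z)=n^{-1}\operatorname{tr}\Sigma_iG-a_i$ is analytic and bounded on a complex ball $\mathfrak B$ of fixed radius about $(a^*,E)$. Vectors in this step carry the maximum norm.

**Lemma A.1.** *(a) There is a curve $(a(y),z(y))$ of solutions, analytic for $|y|\le c$ and real for real $y$, with*
$$a_i(y)=a_i^*+\alpha_iy+O(|y|^2)\quad(0\le i\le n),\qquad z(y)=E+\chi y^2+O(|y|^3),\qquad\chi\asymp1 .$$

*(b) Consider a second model with covariances as in C1. Suppose that its $T$ and $G$ are analytic and bounded on $\mathfrak B$, and obey inequalities of the form (R1) at real points. Suppose that $\mathfrak e=\tilde{\mathfrak F}-\mathfrak F$ has norm at most $\epsilon\le c$ on $\mathfrak B$. Then this model has a solution curve $(\tilde a,\tilde z)$ and a regular edge $\tilde E=\tilde z(\tilde y)$, with $\tilde y=O(\epsilon)$. Writing $\mathfrak e(y)=\mathfrak e(a(y),z(y))$, we have $\|\tilde a(y)-a(y)\|\lesssim\|\mathfrak e(y)\|$ and*
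$$\tilde z(y)=z(y)+\langle\tau,\mathfrak e(y)\rangle+O\big((|y|+\epsilon)\|\mathfrak e(y)\|\big),\qquad\tilde E=E+\langle\tau,\mathfrak e(0)\rangle+O(\epsilon^2).\tag{A.3}$$

*Proof.* At the edge, $\partial_a\mathfrak F=\mathcal J-I$, where
$$\mathcal J_{im}=n^{-2}\sum_l\operatorname{tr}(\Sigma_iG\Sigma_lG)\,T_{lm}^2\asymp\tau_m/n .$$
By (R2), $\alpha$ and $\tau$ are right and left fixed vectors of $\mathcal J$. The stochastic matrix $(\mathcal J_{im}\alpha_m/\alpha_i)$ satisfies a uniform Doeblin bound, so $I-\mathcal J$ has a bounded inverse on $\{\langle\tau,w\rangle=0\}$. Also $\langle\tau,\partial_z\mathfrak F\rangle=-1$. The implicit function theorem therefore solves $\mathfrak F=0$, $\langle\tau,a-a^*\rangle=y\langle\tau,\alpha\rangle$, with uniform bounds.

Expand in $y$ and pair with $\tau$. The first order gives $z'(0)=0$ and then $a'(0)=\alpha$. At the second order the terms containing $a''(0)$ cancel, leaving $z''(0)=2\chi$.

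The matrix $\alpha T\alpha T\alpha$ is nonnegative definite, with diagonal entries $\alpha_l^2\tau_l$. Thus (A.2) gives
$$\operatorname{tr}(T\alpha)^3\ge cn-\sum_l\alpha_l^2\tau_l/a_l .$$
By Cauchy–Schwarz, $\alpha_l^2\le a_l\,n^{-1}\operatorname{tr}\Sigma_lGWGWG$. The last sum is therefore at most $\operatorname{tr}(GW)^3$, and $\chi\ge c$.

For (b), solve the perturbed system with the same normalization. Its Jacobian along the curve differs from the one above by $O(|y|+\epsilon)$, which gives the estimates for $\tilde a$ and $\tilde z$. By Cauchy's estimate, $\tilde z'$ vanishes at a real $\tilde y=O(\epsilon)$. There $\tilde a'=\alpha+O(\epsilon)$ is a positive null vector of $\partial_a\tilde{\mathfrak F}$, which is (R2). ∎

For later use, the linear part of $\langle\tau,\mathfrak e(0)\rangle$ is
$$c_J:=n^{-1}\operatorname{tr}(JG^*WG^*)\ \text{ if }\Omega\to\Omega-J,\qquad n^{-1}\sum_l\alpha_l\dot t_l\ \text{ if }t\to t+\dot t.\tag{A.4}$$

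### A.3. Step 2: Local law

We allow $B$ to be extended, with bounded norm, to an additional index set $O$ with $|O|\le n$, on which $x_l=0$ and $a_l=0$. This changes neither $H$ nor (3.1).

For $z$ near $E$ and off $(-\infty,E]$, let $\varpi=\sqrt{z-E}$. We use the solution with $y\approx-\varpi/\sqrt\chi$. Since $y$ is a real-analytic conformal function of $\varpi$, we have $-\operatorname{Im}a_i\asymp-\operatorname{Im}y\asymp\operatorname{Im}\varpi$ for $\operatorname{Im}z>0$.

**Proposition A.2.** *Assume C1, C2 and a regular edge. Fix $\varepsilon'>0$ and let $R=(z-H)^{-1}$.*

*(a) W.h.p., $\ell_{\max}(H)\le E+n^{-2/3+\varepsilon'}$.*

*(b) For real $\varpi\in[n^{-1/3+\varepsilon'},c]$, $0\le i\le n$ and $l\in O$,*
$$|n^{-1}\operatorname{tr}\Sigma_iR-a_i|+|(B+B\mathbf X^TR\mathbf XB-T)_{ll}|\prec(n\varpi)^{-1/2}.$$

*(c) Uniformly for $|\varpi|\le c$, $\operatorname{Re}\varpi\ge n^{-1/3+\varepsilon'}$ and $\operatorname{Im}\varpi\ge n^{-1/3}$, we have $\operatorname{tr}R-\operatorname{tr}G\prec1/\operatorname{Im}z$.*

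We reveal the columns in a uniformly random order. Let $U$ be the unrevealed set, $N=|U|$, and let $\mathbf X^U$ be $\mathbf X$ with these columns set to zero. The matrix $T_U=B(I-a1_UB)^{-1}$ is bounded, by (R1) for principal submatrices. Define
$$\mathbf R=\begin{pmatrix}z+\Omega-n^{-1}\sum_{l\in U}t_l\Sigma_l&-\mathbf X^U\\-(\mathbf X^U)^T&T_U^{-1}\end{pmatrix}^{-1}.$$
Its upper left block is
$$R=\Big(z+\Omega-n^{-1}\sum_{l\in U}t_l\Sigma_l-\mathbf X^UT_U(\mathbf X^U)^T\Big)^{-1}.$$
With $\xi_l=\mathbf X^UT_Ue_l$, the upper right block has columns $r_l=R\xi_l$, and the lower right entries are $\mathbf R_{lk}=(T_U)_{lk}+\xi_l^TR\xi_k$. These formulas also define $\mathbf R$ for singular $B$, and all identities extend by continuity. Initially $\mathbf R=G\oplus T$. At the end $R=(z-H)^{-1}$.

Let $m\in U$ and $\nu_m=(T_U)_{mm}$. Revealing $m$ increases $\mathbf X^UT_U(\mathbf X^U)^T$ by
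$$\frac1{1+a_m\nu_m}[x_m,\xi_m]\begin{pmatrix}\nu_m&1\\1&-a_m\end{pmatrix}[x_m,\xi_m]^T.\tag{A.5}$$
At real points, $1+a_m\nu_m>0$ by (A.2) for the restriction of $B$ to $U$.

Put $D=t_m\Sigma_m/n$, $\mathsf V=[x_m,e_m]$, $\tilde{\mathsf V}=(I+D\mathbf R)^{-1}\mathsf V$ and $s=\mathsf V^T\mathbf R\tilde{\mathsf V}-\operatorname{diag}(a_m,t_m)$. Woodbury's identity gives the update $\mathbf R\to\mathbf R+\mathbf R\mathcal T\mathbf R$, where
$$\mathcal T=-(I+D\mathbf R)^{-1}D+\tilde{\mathsf V}(\mathsf T^{-1}-s)^{-1}\tilde{\mathsf V}^T,\qquad\mathsf T=\begin{pmatrix}t_m&1\\1&0\end{pmatrix}.$$
The determinant of $R^{-1}$ is multiplied by
$$\det(I+DR)\,\frac{(1-s_{12})^2-s_{11}(t_m+s_{22})}{1+a_m\nu_m}.\tag{A.6}$$

Let $cn^{2/3+\varepsilon'}\le L\le Cn$, and let $\omega=n^\vartheta$ with $\vartheta>0$ arbitrarily small compared with $\varepsilon'$. Set
$$\beta=(N+L)^{-1},\quad\Lambda=\omega\sqrt\beta,\quad g=\omega^{1/4}\sqrt\beta,\quad K=Cn^{1/3},$$
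$$\theta_i=n^{-1}\operatorname{tr}\Sigma_iR-a_i,\qquad d_l=\mathbf R_{ll}-t_l+t_l^2\theta_l .$$
The bootstrap bounds are, for $0\le i\le n$ and $l,k\in U\cup O$,
$$|\theta_i|\le\sqrt\beta,\quad|\mathbf R_{lk}-T_{lk}|\le\Lambda,\quad\|R\|_F\le C_1n\sqrt\beta,\quad\|r_l\|\le\sqrt n\,g.\tag{E}$$

For a matrix $M$ of the same size as $\mathbf R$, let $M_\circ$ be its upper left block. Let $M_{\circ m}$ and $M_{m\circ}$ be the parts of column and row $m$ that lie in $\mathbb C^p$. Define
$$\phi=n^{-1}\|M_\circ\|_F+n^{-1/2}(\|M_{\circ m}\|+\|M_{m\circ}\|),\qquad\mu_1=n^{-1}\|M_\circ\|_1,\qquad\mu_2=|M_{mm}|.$$

**Lemma A.3.** *Under (E), $\|s\|\prec\Lambda$. If $M$ does not depend on $x_m$, then $\operatorname{tr}\mathcal TM\prec\phi+\Lambda\mu_1+\sqrt\beta\mu_2$. Its mean over $x_m$ is*
$$d_m\,n^{-1}\operatorname{tr}\Sigma_mM_\circ+\theta_mM_{mm}+O_\prec\big(g\phi+(\Lambda^2+\|R\|/n)(\mu_1+\mu_2)\big).$$

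*Proof.* By (A.1), $s$ equals $\operatorname{diag}(\theta_m,\mathbf R_{mm}-t_m)+O(g^2)$ plus a centered matrix. The latter is $O_\prec(g)$, and its $(1,1)$ entry is $O_\prec(\sqrt\beta)$.

The columns of $\tilde{\mathsf V}$ are $(I+DR)^{-1}x_m$ and $e_m-(I+DR)^{-1}Dr_m$. Hence $\tilde{\mathsf V}^TM\tilde{\mathsf V}$ is a centered $O_\prec(\phi)$ matrix plus
$$\operatorname{diag}\big(n^{-1}\operatorname{tr}\Sigma_mM_\circ+O(\mu_1\|R\|/n),\ M_{mm}+O(g\phi)\big).$$
Now use $(\mathsf T^{-1}-s)^{-1}=\mathsf T+\mathsf Ts\mathsf T+O(\|s\|^2)$, whose $(2,2)$ entry is $s_{11}+O(\|s\|^2)$. The mean of the $\mathsf T$ term cancels the first term of $\mathcal T$, up to $O(\mu_1\|R\|/n)$. The $\mathsf Ts\mathsf T$ term gives the stated mean, since products of centered parts are $O_\prec(g\phi)$. ∎

Take deterministic weights $\bar\alpha_i\asymp1$ and $0\le\bar\tau_l\lesssim1$, with $\bar W=n^{-1}\sum_{l\le n}\bar\tau_l\Sigma_l\asymp I$. Let
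$$\Delta=n^{-1}\Big(LI+\sum_{l\in U}\bar\tau_l\Sigma_l\Big)\oplus\bar\alpha1_U,$$
and, with $\dagger$ denoting the adjoint, consider the inequalities
$$n^{-1}\operatorname{tr}\Sigma_i(\mathbf R^\dagger\Delta\mathbf R)_\circ\le\bar\alpha_i+\omega^{-1},\quad(\mathbf R^\dagger\Delta\mathbf R)_{ll}\le\bar\tau_l+\omega^{-1},\quad\|\Delta^{1/2}\mathbf R\Delta^{1/2}\|\le K.\tag{W}$$

**Lemma A.4.** *Suppose that w.h.p. (E) implies (W) at every time $N\ge N_1$. Then w.h.p. (E) holds at every time $N\ge N_1-(N_1+L)\omega^{-4}$.*

*Proof.* Let $N_2=\max(N_1,\lceil L\omega^{-4}\rceil)$. The symbol $\tilde O$ allows a fixed power of $\omega$. The increment of $\operatorname{tr}J\mathbf R$ is $\operatorname{tr}\mathcal TM$ with $M=\mathbf RJ\mathbf R$. For vector-valued quantities we apply Lemma A.3 to each coordinate, and take Euclidean norms of $\phi,\mu_1,\mu_2$.

*First phase: $N\ge N_2$.* Here $1/N=\tilde O(\beta)$. The average of $\bar\tau_l\Sigma_l$ over $U$ is a martingale with increments $O(1/N)$, so it equals $\bar W+O_\prec(N^{-1/2})$. Let $r_U=[r_l]_{l\in U}$. Then (W) gives
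$$\|R\|_F\lesssim n\sqrt\beta,\quad\|r_l\|^2\lesssim n\beta,\quad\sum_{m\in U}|\mathbf R_{lm}|^2\lesssim1,\quad\|R\|\lesssim Kn\beta,\quad\|r_U\|^2\lesssim K^2n\beta.\tag{A.7}$$
Choose $C_1$ as twice the first implied constant. In this phase Lemma A.3 holds with $\sqrt\beta$ in place of $g$. Put
$$Z=N^{-1}\sum_{l\in U}d_l\Sigma_l,\qquad\Upsilon=\max\Big\{\max_i|\theta_i|/\bar\alpha_i,\ \|\bar W^{-1/2}Z\bar W^{-1/2}\|\Big\}.$$

For $\theta_i$, (A.7) gives $\phi\lesssim K\beta^{3/2}$ and $\mu_1+\mu_2\lesssim\beta$. For $N^{-1}\sum_{l\in U\setminus m}\mathbf R_{ll}\Sigma_lw$, with $\|w\|=1$, it gives
$$\phi^2\lesssim N^{-2}\big(n^{-2}\|r_U^\dagger r_U\|_F^2+n^{-1}\|r_U\|^2\big)=\tilde O(K^2\beta^3),\qquad\mu_1+\mu_2=\tilde O(\beta).$$
Deleting $m$ from the average $Z$ adds $(Z-d_m\Sigma_m)/(N-1)$, which is centered over $m$ and is $O(\Lambda/N)$. The increment of an entry $\mathbf R_{lk}$ is
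$$O_\prec\big(\sqrt\beta\,(\sqrt\beta+|\mathbf R_{lm}|+|\mathbf R_{km}|)\big),\tag{A.8}$$
so the increment of $Z$ has norm $\tilde O(\beta)$. By Freedman's inequality, the martingale parts of $\theta_i$ and $Z$ are $\tilde O(K\beta)$. The remainders in their conditional means are $\tilde O(K\beta^2)$ per step.

Averaged over $m$, the main drift of $\theta_i$ is
$$n^{-2}\operatorname{tr}(ZR\Sigma_iR)+(nN)^{-1}\sum_{m\in U}\theta_m\,r_m^T\Sigma_ir_m .$$
By Cauchy–Schwarz and (W), its modulus is at most $(\bar\alpha_i+C/\omega)\Upsilon/N$. Likewise the main drift of $\mathbf R_{ll}$ from the choices $m\ne l$ is
$$n^{-1}r_l^TZr_l+N^{-1}\sum_{m\in U\setminus l}\theta_m\mathbf R_{lm}^2+O(\Lambda\beta/N).$$
The first two terms are at most $(\bar\tau_l-|t_l|^2\bar\alpha_l+C/\omega)\Upsilon/N$ in modulus, because the term $m=l$ of (W) is absent. Adding these bounds, the main drift of $d_l$ is at most $(\bar\tau_l+C/\omega)\Upsilon/N$.

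By Cauchy–Schwarz, replacing the coefficients of a sum of nonnegative definite matrices by upper bounds on their moduli cannot decrease its norm. Consequently
$$\Upsilon_N\le\tilde O(K/N)+(1+C/\omega)\sum_{N'>N}\Upsilon_{N'}/N'.$$
Gronwall's inequality yields $\Upsilon_N=\tilde O(K\beta)=o(\sqrt\beta)$.

By (A.7) and (A.8), the martingale part of $\mathbf R_{lk}$ has conditional variances $O_\prec(\beta/N)$, so it is $O_\prec(\sqrt\beta)$. The drift per step is $O_\prec\big((\Upsilon+K\beta)/N+\beta N^{-1/2}\big)$, which also sums to $O_\prec(\sqrt\beta)$. Thus no bound in (E) is reached.

*Second phase: $N<N_2$.* There are $S\lesssim(\beta\omega^4)^{-1}$ steps, during which $\beta$ changes by a factor $1+o(1)$. Under (E), the sum of $|\mathbf R_{lm}|^2$ over these steps is at most $2\|T\|^2+CS\Lambda^2\lesssim1$. We center each increment given $m$, and use Lemma A.3 and Freedman's inequality.

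- For $\theta_i$, and for $R/n$ in Frobenius norm, $\phi+\mu_1+\mu_2\lesssim g^2$. The total change is $\prec g^2(\sqrt S+S\Lambda)\lesssim\omega^{-1}\sqrt\beta$.
- For $r_l/\sqrt n$, we have $\phi\lesssim g^2+\sqrt\beta|\mathbf R_{lm}|$, $\mu_1\lesssim g^2$ and $\mu_2\lesssim g|\mathbf R_{lm}|$. The total change is $\prec\sqrt\beta$.
- For $\mathbf R_{lk}$, we have $\phi\lesssim g(g+|\mathbf R_{lm}|+|\mathbf R_{km}|)$, $\mu_1\lesssim g^2$ and $\mu_2=|\mathbf R_{lm}\mathbf R_{km}|$. The total change is $\prec g$.

Each change is negligible compared with its bound in (E). ∎

*Proof of Proposition A.2.* For (c), let $\eta=-\operatorname{Im}y$ and take
$$\bar\alpha=-\operatorname{Im}a/\eta,\qquad\bar\tau=-\operatorname{Im}t/\eta,\qquad L=n\operatorname{Im}z/\eta\asymp n\operatorname{Re}\varpi .$$
Here $\bar\tau\ge0$ because $\operatorname{Im}T=T^\dagger(\operatorname{Im}a)T$. Since $\operatorname{Im}\mathbf R^{-1}=\eta\Delta$, we have $\mathbf R^\dagger\Delta\mathbf R=-\eta^{-1}\operatorname{Im}\mathbf R$ and $\|\Delta^{1/2}\mathbf R\Delta^{1/2}\|\le\eta^{-1}$. As $\Lambda/\eta=o(\omega^{-1})$, (E) implies (W). Lemma A.4 therefore gives (E) at all times.

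Multiplying the factors (A.6), we obtain
$$\det(z-H)=\det G^{-1}\det(I-aB)\exp\Big(\sum_mt_ma_m+f(y)\Big).$$
Each step contributes to $f$ a centered $O_\prec(\Lambda)$ term and a remainder $O_\prec(\Lambda^2)$. Since $\vartheta$ is arbitrary, $f\prec1$. All resolvents are polynomially bounded, so a net makes this estimate uniform, and $f$ is analytic.

Differentiating and using (3.1) gives $\operatorname{tr}R-\operatorname{tr}G=f'(y)/z'(y)$. Cauchy's estimate, on a disc of radius $c\min(\operatorname{Re}\varpi,\operatorname{Im}\varpi)$, proves (c).

For (a) and (b), take real $y<y'<0$ with $y'-y=\eta:=n^{-1/3}$ and $|y'|\gtrsim n^{-1/3+\varepsilon'}$. Let $\bar\alpha$, $\bar\tau$ and $-L/n$ be the difference quotients of $a$, $t$ and $z$. Then $L\asymp n|y|$ and $\mathbf R(y)^{-1}-\mathbf R(y')^{-1}=\eta\Delta$.

Suppose that at some time (E) holds at $y'$ and $R(y')$ is positive definite. Since $T_U$ increases with $a$, the matrix $R$ stays positive definite along the segment between the two parameter values. Hence $\mathcal K=\Delta^{1/2}\mathbf R(y)\Delta^{1/2}$ has all eigenvalues below $\eta^{-1}$. Also $\mathcal K\succeq-C$, because $\mathbf R\succeq0\oplus T_U$. Therefore
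$$\mathbf R(y')-\mathbf R(y)=\eta\,\mathbf R(y)\Delta^{1/2}(I-\eta\mathcal K)^{-1}\Delta^{1/2}\mathbf R(y)\succeq\frac{\eta}{1+C\eta}\,\mathbf R(y)\Delta\mathbf R(y).$$
So (E) implies (W) at $y$ at that time.

If the supposition holds for all $N\ge N_1$, Lemma A.4 gives (E) at $y$ down to $N_1-(N_1+L)\omega^{-4}$. Positivity of $R(y)$ persists as well. Indeed $\|DR\|=o(1)$, the matrix (A.5) has at most one positive eigenvalue, and (A.6) is positive.

We start at $N_1=n$ and repeat, decreasing $y$ by $\eta$ each time. After $O(\omega^4\log n)$ rounds we reach $N=0$, and $y$ has moved by $o(n^{-1/3+\varepsilon'})$. This proves (b). Since $\varepsilon'$ is arbitrary, it also proves (a). ∎

### A.4. Step 3: Decoupled models

From now on $a,t,T,G$ denote the values at the edge. Fix a small $\varepsilon>0$, and put $u=n^{-1/3+\varepsilon}$ and $\kappa=n^{-2/3+3\varepsilon}$. The symbol $O_*$ denotes a w.h.p. bound up to a factor $n^{C\varepsilon}$, with $C$ absolute.

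For $F\subset[n]$, let $T^F$ be $T$ with the off-diagonal entries in the rows and columns of $F$ deleted. Put $B^F=T^F(I+aT^F)^{-1}$. On $F^c$ this is the restriction of $T_F$ from Step 2. On $F$ it is diagonal, with entries $w_m=t_m/(1+a_mt_m)$. The deletion preserves (A.2) and $t$. Hence $(a,E)$ still solves (3.1), and (R1) still holds.

The identity $B-B^{[n]}=(I+Ta)^{-1}(T-T^{[n]})(I+aT^{[n]})^{-1}$ shows that $\sum_{l\ne m}T_{lm}^2\gtrsim n$. Choosing a set at random, we can therefore fix $F_0$ of size $\lceil un\rceil$ with
$$V:=\sum_{m\in F_0}\sum_{l\ne m}\alpha_mT_{ml}^2\alpha_l\asymp un,\qquad\sum_{l,m\in F_0,\ l\ne m}T_{lm}^2\lesssim u^2n.\tag{A.9}$$

Let $\Gamma$ be an independent GOE matrix of order $p$, with $\mathbb E\Gamma_{ij}^2=1+1_{i=j}$. For $F\subset F_0$ and $0\le v\le2V/n^2$, put
$$H^F=\mathbf XB^F\mathbf X^T-\Omega+\sqrt v\,\Gamma-vna_0I .$$
For $m\in F$, define $\xi_m$ and $\nu_m$ as in Step 2 with $U=F$. Let
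$$\tau_m^F=\sum_{l\notin F}T_{ml}^2\alpha_l,\qquad V_F=\sum_{m\in F}\alpha_m\tau_m^F,\qquad\Xi=\sum_{m\in F}\alpha_m\xi_m\xi_m^T .$$
In the next lemma, $H$ is either $H^F$ or $H^F-w_kx_kx_k^T$ for some $k\in F$. Write $R=(z-H)^{-1}$, $z_0=E+2\kappa$, $R_0=R(z_0)$, and
$$\theta_i=n^{-1}\operatorname{tr}\Sigma_iR-a_i,\qquad\sigma_m=\nu_m+\xi_m^TR\xi_m-t_m .$$

**Lemma A.5.** *W.h.p., $\ell_{\max}(H)\le E+\kappa$, and the following hold.*

*(i) For $z=E+d^2$ with $\sqrt{2\kappa}\le d\le n^{-1/4}$,*
$$|\theta_0|\lesssim d,\qquad|\theta_m-\alpha_m\theta_0|+|\sigma_m-\tau_m^F\theta_0|\prec(nd)^{-1/2},\qquad n^{-1}\operatorname{tr}R^2+\|R\xi_m\|^2\lesssim d^{-1}.$$

*(ii) For each deterministic real symmetric $J$,*
$$\|R_0^{1/2}(J-c_J)R_0^{1/2}\|\lesssim\|J\|+n^{-1/6}\|J\|_F,\qquad\|R_0^{1/2}(\Xi-V_F/n)R_0^{1/2}\|=O_*(n^{1/6}).$$

*Proof.* We condition on $\Gamma$ and check the hypotheses of Lemma A.1(b) for each modification. The estimates apply equally to $n^{-1}\operatorname{tr}G$.

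Passing to $B^F$ changes $T(\cdot)$ by a bounded matrix of rank $O(un)$. So $\mathfrak e=O(u)$ on $\mathfrak B$, and $\mathfrak e(0)=0$. Removing $w_k$ adds $O(1/n)$.

Next, perturb $\Omega$ or $B^F$ by a matrix with a small constant bound on its norm and with Frobenius norm at most $n^{1/6}$. This adds $O(n^{-1/3})$ to $\mathfrak e$, and the part beyond the linear term is $O(n^{-2/3})$.

Finally, expand $G$ in powers of $\sqrt v\Gamma-vna_0$, whose norm is $O(\sqrt u)$ w.h.p. The normalized traces of the linear term have mean $O(u)$ and are Gaussian with standard deviation $O(\sqrt u/n)$. A net of size $e^{Cn\log n}$ shows that the total contribution is $O(u)$ on $\mathfrak B$. At the center, retain the terms of order at most three, with remainder $O(u^2)$. Their mean is
$$vG(\operatorname{tr}G-na_0+G)G+O(u^2)=O(u^2).$$
Their normalized traces fluctuate by $O_\prec(\sqrt u/n)$, by the Gaussian Poincaré inequality and hypercontractivity.

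Thus $H$ has a regular edge at $E+O_\prec(u^2)$, and $\tilde a_i(y)=a_i+\alpha_iy+O_\prec(|y|^2+u^2)$. Adjoin a copy $O$ of $F$, so that the extension of $B^F$ equals $T_F$ on $F^c\cup O$. On $O$, the deterministic diagonal entries are $t_m+\tau_m^Fy+O_\prec(|y|^2+u^2)$.

Proposition A.2 now gives the eigenvalue bound and the first two estimates in (i). The third follows from $d^2R(z)^2\lesssim R(z)-R(z+d^2)$.

For (ii), take $h^{-1}=C(\|J\|+n^{-1/6}\|J\|_F)$. By (A.3), (A.4) and Proposition A.2(a), $\ell_{\max}(H\pm hJ)\le E\pm hc_J+\kappa$. Therefore $\pm h(J-c_J)\preceq z_0-H$, which is the first claim.

For the second, write $\xi_m=\mathbf Xb_m$, where $b_m=1_{F^c}T_Fe_m$. Adding $\pm h\Xi$ to $H$ amounts to adding $\pm h\sum_m\alpha_mb_mb_m^T$ to $B^F$. This sum has bounded norm and rank at most $|F_0|$, so we may take $h=cn^{1/6}(un)^{-1/2}$. On $F^c$ we have $(I+T^Fa)b_m=Te_m$. The linear change in $t_l$ is thus $\pm h\sum_m\alpha_mT_{lm}^2$ for $l\notin F$. By (A.4) the edge moves by $\pm hV_F/n+O_\prec(u^2)$, and the same argument applies. ∎

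### A.5. Step 4: Green function comparison

Fix $x=E+O(n^{-2/3})$ and $\eta_0=n^{-2/3-12\varepsilon}$. Define
$$\mathcal Lf=\pi^{-1}\operatorname{Im}\big[f(x+i\eta_0)-f(z_0+i\eta_0)\big],\qquad\mathcal N(H)=\mathcal L\operatorname{tr}\log(z-H).$$
Below, $z$ and $z'$ range over these two points and their conjugates, and $R'=R(z')$. Every eigenvalue $\ell$ satisfies $|z-\ell|\ge n^{-C\varepsilon}(z_0-\ell)$. Lemma A.5(i) and the resolvent identity give
$$|\theta_i|+|\sigma_m|+n^{-1}\|R\|_F+n^{-1/2}\|R\xi_m\|=O_*(n^{-1/3}).\tag{A.10}$$

Let $\ell_0=n^{-2/3-\varepsilon}$. If $\ell_{\max}(H)\ge x+\ell_0$, then $\mathcal N\ge2/3$ w.h.p. If $\ell_{\max}(H)\le x-\ell_0$, then $\mathcal N\lesssim\kappa\eta_0(\kappa/\ell_0)^2\operatorname{tr}R_0^2=o(1)$. Take a smooth decreasing $\Phi$ that equals one below $1/3$ and zero above $2/3$. Then
$$\mathbb P(\ell_{\max}\le x-\ell_0)-o(1)\le\mathbb E\Phi(\mathcal N)\le\mathbb P(\ell_{\max}\le x+\ell_0)+o(1).\tag{A.11}$$

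**Lemma A.6.** *Put $\gamma=n^{-1/60}$, and let $Q_j=n^{3/2}\mathbb E[(e_j^Tx_m)x_mx_m^T]$. For $m\in F$,*

1. $\theta_m-\alpha_m\theta_0=O_*(\gamma n^{-1/3})$;
2. $n^{-1}\xi_m^TR(\Sigma_m-\alpha_m)R'\xi_m=O_*(\gamma n^{-2/3})$;
3. $\big(\sum_j|\operatorname{tr}Q_jR|^2\big)^{1/2}=O_*(\gamma n^{2/3})$;
4. $\sum_{m\in F}\alpha_m\sigma_m-V_F\theta_0=O_*(\gamma n^{1/3})$;
5. $n^{-1}\operatorname{tr}[(\Xi-V_F/n)RR']=O_*(\gamma)$.

*Proof.* Let $z_j=E+jn^{-3/5}$ for $j=1,2$. Write $R=R^\flat+\mathcal D$, where $R^\flat$ is the affine interpolant of $R$ at $z_1,z_2$. Then
$$\mathcal D=(z-z_1)(z-z_2)R(z)R(z_1)R(z_2)=R_0^{1/2}\mathcal OR_0^{1/2},$$
where $\mathcal O$ is a function of $H$ with $|\mathcal O|\preceq n^{C\varepsilon-6/5}R(z_1)^2$. Lemma A.5(i) gives
$$\|\mathcal O\|_1=O_*(n^{1/10}),\qquad\|\mathcal OR_0^{1/2}\xi_m\|^2\le n^{C\varepsilon}\xi_m^T(R_0-R(z_1))\xi_m=O_*(n^{-3/10}).$$

At $z_1$ and $z_2$ we have $(nd)^{-1/2}\asymp\gamma n^{-1/3}$. Hence, by Lemma A.5(i) and (A.10), the affine parts of items 1 and 4 obey the stated bounds. So do all terms containing $R^\flat$ in items 2 and 5.

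For the remaining terms use Lemma A.5(ii), with $c_{\Sigma_m}=\alpha_m$ and $\|\mathcal D\|=O_*(n^{2/3})$. In items 1, 2, 4 and 5 they are, respectively, $O_*$ of
$$n^{1/3+1/10-1},\qquad n^{1/3-3/10-1},\qquad n^{1/6+1/10},\qquad n^{1/6+1/10+2/3-1}.$$
All four are smaller than required.

For item 3, Cauchy–Schwarz and C2 give $\sum_j|\operatorname{tr}Q_jM|^2\prec\|M\|_F^2$ for every matrix $M$. In particular $\|Q_j\|_F\prec1$ and $\sum_jc_{Q_j}^2\prec1/n$. The part $R^\flat$ contributes $O_\prec(\|R^\flat\|_F)=O_\prec(\gamma n^{2/3})$. By Lemma A.5(ii), $\operatorname{tr}Q_j\mathcal D=c_{Q_j}\operatorname{tr}\mathcal D+O_*(n^{1/10})$. Since $\operatorname{tr}\mathcal D=O(n)$, the part $\mathcal D$ contributes $O_*(n^{3/5})$. ∎

For $q\in[0,1]$, let $F$ contain each element of $F_0$ independently with probability $q$, and take $v=2qV/n^2$. Let $\mathcal P(q)=\mathbb E\Phi(\mathcal N(H^F))$. Write $\mathcal L'$ for $\mathcal L$ acting on $z'$, and set
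$$\mathcal Q=-\Phi'(\mathcal N)\,\mathcal L\big[\theta_0^2+n^{-2}\operatorname{tr}R^2\big]+2\Phi''(\mathcal N)\,\mathcal L\mathcal L'\big[n^{-2}\operatorname{tr}RR'\big]=O_*(n^{-2/3}).$$
Gaussian integration by parts and differentiation of the Bernoulli weights give
$$\mathcal P'(q)=V\,\mathbb E\mathcal Q-q^{-1}\,\mathbb E\sum_{m\in F}\big[\Phi(\mathcal N(H^{F\setminus m}))-\Phi(\mathcal N(H^F))\big].\tag{A.12}$$

Fix $m\in F$, and compute resolvents from $H^\circ=H^F-w_mx_mx_m^T$, which does not involve $x_m$. The difference $H^{F\setminus m}-H^\circ$ is (A.5). Put
$$s_{11}=x_m^TRx_m-a_m,\qquad s_{12}=x_m^TR\xi_m .$$
Both are $O_*(n^{-1/3})$. Up to positive constants, the determinant ratios of $z-H^F$ and $z-H^{F\setminus m}$ to $z-H^\circ$ are
$$1-t_ms_{11}\qquad\text{and}\qquad(1-s_{12})^2-s_{11}(t_m+\sigma_m).$$
By interlacing, principal logarithms give the corresponding changes in $\mathcal N$. Hence
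$$\mathcal N(H^F)-\mathcal N(H^\circ)=-t_m\mathcal Ls_{11}+O_*(n^{-2/3}),$$
$$\mathcal N(H^{F\setminus m})-\mathcal N(H^F)=-\mathcal L\big[2s_{12}+s_{12}^2+s_{11}\sigma_m+2t_ms_{11}s_{12}\big]+O_*(n^{-1}).$$

Expand $\Phi$ at $\mathcal N(H^\circ)$ and average over $x_m$. No product of two factors $s_{11}$ occurs at second order. We have $\mathbb Es_{12}=0$, $\mathbb Es_{11}=\theta_m$ and $\mathbb Es_{12}(z)s_{12}(z')=n^{-1}\xi_m^TR\Sigma_mR'\xi_m$. By item 3,
$$\mathbb Es_{11}(z)s_{12}(z')=n^{-3/2}\sum_j\operatorname{tr}(Q_jR)(R'\xi_m)_j=O_*(\gamma n^{-2/3}).$$
By items 1 and 2, the $m$th summand in (A.12) therefore has conditional mean
$$-\alpha_m\Phi'\,\mathcal L\big[\theta_0\sigma_m+n^{-1}\xi_m^TR^2\xi_m\big]+2\alpha_m\Phi''\,\mathcal L\mathcal L'\big[n^{-1}\xi_m^TRR'\xi_m\big]+O_*(\gamma n^{-2/3}).$$

We may evaluate this expression at $H^F$. Indeed, by the Sherman–Morrison formula, doing so changes $\theta_0$, $\sigma_m$ and $n^{-1/2}R\xi_m$ by $O_*(n^{-2/3})$, and $\mathcal N$ by $O_*(n^{-1/3})$. By items 4 and 5, the sum over $m\in F$ is then $V_F\mathcal Q+O_*(\gamma)$. Exceptional events are negligible, since all terms have polynomially bounded moments.

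By (A.9), $\mathbb E|V-V_F/q|\lesssim\sqrt{un/q}+u^2n$. Thus $\mathcal P'(q)=O_*(\gamma/q)$ for $q\ge\gamma$. Each summand also has mean $O_*(n^{-2/3})$, so $\mathcal P'(q)=O_*(1)$ for every $q$. For sufficiently small $\varepsilon$ we conclude that
$$\mathcal P(1)-\mathcal P(0)\to0.\tag{A.13}$$

### A.6. Step 5: The Tracy–Widom limit

We use the following right-edge form of Definition 2.1, Theorem 2.2 and Lemma 2.3 of Landon and Yau (2017).

> Let $H_0$ be a deterministic symmetric matrix of order $p$, with resolvent $R$ and polynomially bounded norm. Suppose that it has no eigenvalue above $\tilde E+\eta_*$, where $\eta_*\ge p^{-2/3}$. Suppose that $|\operatorname{Im}p^{-1}\operatorname{tr}R(z)|\asymp\operatorname{Im}\sqrt{z-\tilde E}$ for $z$ in a fixed neighborhood of $\tilde E$ with $\operatorname{Im}z\ge\eta_*+\{\eta_*(\tilde E-\operatorname{Re}z)_+\}^{1/2}$. Let $p^c\sqrt{\eta_*}\le vp\le p^{-c}$, and let $\zeta$ minimize $\zeta+v\operatorname{tr}R(\zeta)$ over $\zeta>\ell_{\max}(H_0)$. Then $\ell_{\max}(H_0+\sqrt v\Gamma)$, centered at this minimum and divided by $v(\operatorname{tr}R(\zeta)^3)^{1/3}$, converges to $\mathbb{TW}_1$.

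Take $H_0=\mathbf XB^{F_0}\mathbf X^T-\Omega$, $v=2V/n^2$ and $\eta_*=n^{-2/3+\varepsilon}$. Proposition A.2 verifies the hypotheses w.h.p. In the region $\operatorname{Im}z<\operatorname{Re}z-\tilde E$, part (a) allows us to compare $\operatorname{Im}\operatorname{tr}R/\operatorname{Im}z$ with its value at $\operatorname{Im}z=\operatorname{Re}z-\tilde E$, where part (c) applies.

It remains to identify the center and scale. For $B^{F_0}$ we have $\mathfrak e(y)=O(u|y|)$. By (A.4) and (A.9),
$$\langle\tau,\mathfrak e'(0)\rangle=n^{-1}\sum_{l,m}\alpha_l\alpha_m\big((T^{F_0}_{lm})^2-T_{lm}^2\big)=-vn+O(u^2).$$
Thus, for $|y|\lesssim u$,
$$\tilde z(y)=z(y)-vny+O(u^3),\qquad n^{-1}\operatorname{tr}\tilde G=a_0+y+O(u^2).\tag{A.14}$$
In particular, $\tilde y$ is positive and of order $u$. For $|y|\le cu$, the point $\tilde z(y)$ lies at distance of order $u^2$ from $(-\infty,\tilde E]$.

On this disc, $\operatorname{tr}R(\tilde z(y))-\operatorname{tr}\tilde G$ is w.h.p. analytic and polynomially bounded. By Proposition A.2(c), it is $O_\prec(n^\vartheta u^{-2})$ on the boundary circle, except on arcs of relative length $O(n^{-\vartheta})$. Here $\vartheta>0$ is arbitrarily small. Subharmonicity of the logarithm of its modulus makes it $O_\prec(u^{-2})$ for $|y|\le cu/2$. By (A.14),
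$$\tilde z(y)+v\operatorname{tr}R(\tilde z(y))-vna_0=z(y)+O_\prec\big((nu)^{-1}\big).$$

The error is both $o(n^{-2/3})$ and $o(u^2)$. By Cauchy's estimate, the left side has a critical point at $y=o(u)$, with value $E+o(n^{-2/3})$ and second derivative $2\chi+o(1)$. By convexity, this point corresponds to $\zeta$. There $\tilde z'=-vn(1+o(1))$, so $v^3\operatorname{tr}R(\zeta)^3=(1+o(1))\chi n^{-2}$.

Hence $\ell_{\max}(H^{F_0})$ has the limit stated in Theorem 3.2, conditionally on $\mathbf X$, for $\mathbf X$ in a set of high probability. By (A.11), (A.13) and continuity of $\mathbb{TW}_1$, the original matrix has the same limit. This proves Theorem 3.2. ∎

### A.7. Proof of Theorems 3.3 and 5.1

Let $H_\rho=\mathbf X(A-\rho P)\mathbf X^T-\rho\lambda I$. The event $\ell_{\max}(H_\rho)<0$ says exactly that (1.1) is defined and $\hat\rho<\rho$.

A change $\dot B$ in $B$ changes $T$, to first order, by $(I+Ta)\dot B(I+aT)$. So for $\rho=\Theta_1+O(n^{-2/3})$, (A.3) and (A.4) give a regular edge at $-\psi(\rho-\Theta_1)+O(n^{-4/3})$, with scale parameter $\chi+o(1)$. By (A.2), $\psi\asymp1$. Condition C3 supplies the off-diagonal mass, and Theorem 3.3 follows from Theorem 3.2.

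For Theorem 5.1, each sign-changed sample satisfies C1 and C2 with the same covariances. Fix a threshold $\rho_j$ for each sample. Apply Step 4 to the product of the $M+1$ corresponding functions $\Phi(\mathcal N)$, using a common set $F$ and independent GOE matrices.

The only new second-order terms have the forms $s_{12}^{(j)}s_{12}^{(k)}$ and $s_{11}^{(j)}s_{12}^{(k)}$ with $j\ne k$. For $k\ge1$, the sign $e_m^{(k)}$ enters only as a factor of $s_{12}^{(k)}$. All these terms therefore have mean zero, except $s_{11}^{(j)}s_{12}^{(0)}$. That term is negligible by item 3 of Lemma A.6 for sample $j$, whose proof applies to the matrices $Q_j$ of the original column.

Thus (A.13) holds for the product. At $q=1$, the $M+1$ matrices are independent given the data and the signs, and Step 5 applies to each. ∎

### A.8. Proof of Theorem 4.1

By linear invariance we may take $\Sigma=I$. We seek a solution $a_i=(1+\delta_i)b$ with a scalar $b$. With $B=A-\rho P$, put
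$$\Psi(b,\rho;\delta)=n^{-1}\operatorname{tr}\big(I-bB(I+\delta)\big)^{-1}.$$
At $z=0$, equations (3.1) and (R2) reduce to $\Psi=1-p/n$ and $\partial_b\Psi=0$.

For $\delta=0$, the matrix $Q=(I-bB)^{-1}$ has eigenvalues $Q_+=(1-b(1-\rho))^{-1}$ and $Q_-=(1+b\rho)^{-1}$, with multiplicities $k$ and $n-1-k$, and the eigenvalue one. By Cauchy–Schwarz,
$$\min_b\,(n\Psi-1)=\Big(\sqrt{k\rho}+\sqrt{(n-1-k)(1-\rho)}\Big)^2 .$$
This equals $n-1-p$ at $\rho=\rho_0$. There $b$, $Q_-$, $Q_+-1$, $\partial_b^2\Psi$ and $-\partial_\rho\Psi$ are all positive and of order one. The implicit function theorem now gives C4 for small $\delta$, and $\Theta_2/\Theta_2^0\to1$.

The resolvent expansion is
$$\Psi(\delta)=\Psi(0)+n^{-1}\sum_i\delta_i(Q^2-Q)_{ii}+n^{-1}\sum_{i,j}\delta_i\delta_j(Q-I)_{ij}(Q^2-Q)_{ij}+O(s_\delta^3).\tag{A.15}$$
The diagonal entries of $Q$ and $Q^2-Q$ are affine in $h_i$. Their slopes are $Q_+-Q_-$ and $(Q_+-Q_-)(Q_++Q_--1)$. At the unperturbed solution, define
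$$c_1=\frac{(Q_+-Q_-)(Q_++Q_--1)}{|\partial_\rho\Psi|},\qquad c_2=(Q_+-Q_-)c_1.\tag{A.16}$$
Write $\mathcal C=n^{-1}\sum_i\delta_ih_i$. Since $\partial_b\Psi=0$, the difference $\Theta_1-\rho_0$ equals the sum of the linear and quadratic terms of (A.15) divided by $|\partial_\rho\Psi|$, up to $O(s_\delta^3+\mathcal C^2)$. This proves (i).

Under random assignment, $\mathbb E\mathcal C=0$ and $\mathbb E\mathcal C^2=s_\delta^2s_h^2/(n-1)$. Also $\operatorname{tr}(Q^2-Q)=nb\,\partial_b\Psi=0$. Taking expectations in (A.15) gives the stated formula for $\bar\rho=\mathbb E\Theta_1$.

Implicit differentiation gives $n\,\partial\Theta_1/\partial\delta_i=c_1h_i+\text{const}+O(s_\delta)$. A transposition thus changes $\Theta_1-c_1\mathcal C$ by $O(s_\delta^2/n)$. The random transposition walk has spectral gap of order $1/n$ (Diaconis and Shahshahani, 1981), so this difference has variance $O(s_\delta^4/n)$.

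Put $\zeta_n=\sqrt n\,\mathcal C/(s_\delta s_h)$, with $0/0=0$. The ratios $\delta_i/s_\delta$ and the $h_i$ are bounded. Hence $\zeta_n$ is asymptotically standard normal when $s_\delta>0$ and $ns_h^2\to\infty$, by Hoeffding's (1951) combinatorial central limit theorem. Theorem 3.3 holds along every sequence of assignments, which gives both the limit of $\xi_n$ and the asymptotic independence. ∎
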